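\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{test}{Test Procedure}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\FW}{\mathrm{FWER}}
\newcommand{\kFW}{k\text{-}\mathrm{FWER}}
\newcommand{\la}{\underline{\alpha}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Limits of Asymptotically Exact Multiple Testing\\ under Gaussian Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For equicorrelated normal statistics, Datta and Dey found a cutoff whose family-wise error rate (FWER) tends to $\alpha$ whenever a positive fraction of the hypotheses is true. Its $k$-FWER has the same limit for each fixed $k$. We study how far this property extends. Consider $n$ one-sided tests of normal means, with any positive definite correlation matrix whose off-diagonal entries are at most a fixed $\rho\in(0,1)$. Take a nonrandomized common-cutoff, step-down or symmetric monotone procedure that asymptotically controls the FWER at level $\alpha$. We prove that its $k$-FWER can tend to $\alpha$ under all configurations with $n_0$ true nulls only if $\log(kn/n_0)=o(\sqrt{\log n})$. Beyond this range we bound the attainable level, with a sharp constant expressed through $\rho$ and the expected null maximum. For common-cutoff and step-down procedures, the cutoff of Datta and Dey attains the bound under equicorrelation. For symmetric monotone procedures the sharp constant is exactly half as large.
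\end{abstract}

\section{Introduction}

A multiple testing procedure has to be calibrated without knowing which hypotheses are true. It is usually calibrated at the global null, and it becomes conservative when some hypotheses are false. Under independence, for instance, a common cutoff with FWER $\alpha$ at the global null has FWER $1-(1-\alpha)^{p_0}$ when a proportion $p_0$ of the hypotheses is true. Dependence among the statistics can change this loss substantially.

The equicorrelated normal model is the standard test case. Das and Bhandari (2021) bounded the limiting FWER of Bonferroni's procedure in this model, Dey and Bhandari (2023) proved that the limit is zero, and Dey (2024) treated stepwise procedures. Datta and Dey (2026a) then gave a cutoff with limiting FWER exactly $\alpha$. Remarkably, the limit remains $\alpha$ for every $p_0>0$, and also when FWER is replaced by $k$-FWER with $k$ fixed. Their counterpart for weak dependence assumes $p_0=1$ (Datta and Dey, 2026b). They name general correlation structures as a direction for further work. These results are sufficient conditions for particular procedures. They leave open whether another procedure, or another correlation matrix, could stay exact with far fewer true nulls or a far larger $k$.

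We answer this question for three classes of nonrandomized procedures and all positive definite correlation matrices with off-diagonal entries at most a fixed $\rho\in(0,1)$. Let $\omega_n$ be the expected maximum of the statistics under the global null, and suppose that
\[
\frac{1-\rho}{\sqrt\rho}\cdot\frac{\log(kn/n_0)}{\omega_n}\longrightarrow\lambda .
\]
If a procedure asymptotically controls the FWER at level $\alpha$, then under some configuration with $n_0$ true nulls its $k$-FWER is asymptotically at most
\[
\begin{cases}
\Phi\big(\Phi^{-1}(\alpha)-\lambda\big)&\text{for common-cutoff and step-down procedures,}\\[2pt]
\Phi\big(\Phi^{-1}(\alpha)-\lambda/2\big)&\text{for symmetric monotone procedures.}
\end{cases}
\]
Both bounds are attained under equicorrelation. The first comes from a dimension-free inequality that remains sharp when $p_0$ and $k$ are fixed. In that case it gives a shortfall of order $1/\sqrt{\log n}$, unless $p_0=k=1$.

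Slepian's inequality compares one error probability across two correlation matrices, whereas we must compare two error probabilities under one matrix. Our proofs draw on two established ideas. The first is to regress all coordinates on one of them. Chernozhukov et al.\ (2015) and Kozbur (2021) use this to bound densities of Gaussian order statistics from above, and Taylor et al.\ (2016) use it to construct exact tests. The second is that hypercontractivity improves concentration when no coordinate is influential (Talagrand, 1994; Chatterjee, 2014). Among related results, Lopes and Yao (2022) bound the lower tail of the maximum under the same correlation condition, and Ding et al.\ (2015) give conditions for the existence of many near-maximizers. The preprint arXiv:2612.44832 gives upper bounds on the probability of $k$ or more near-maximizers. The case $j=1$ of our Lemma~\ref{lem:spacing} is a bound of that kind, and we do not claim it as new.

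Section~\ref{sec:prelim} fixes the framework and recalls the results of Datta and Dey. Section~\ref{sec:single} treats single-step procedures. Sections~\ref{sec:down} and~\ref{sec:mono} extend the bound to step-down and to symmetric monotone procedures. Section~\ref{sec:disc} discusses what remains open, and the appendix contains the proofs.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\psi(p)=\phi(\Phi^{-1}(p))$, with $\psi(0)=\psi(1)=0$. Further, $\cI=\{1,\dots,n\}$, $\one=(1,\dots,1)$, and $h_r=\sum_{j=1}^r1/j$, with $h_0=0$. The $j$-th largest and $j$-th smallest coordinates of $x\in\RR^n$ are $x_{(j)}$ and $x_{j:n}$.

\section{Preliminaries}\label{sec:prelim}

Fix $\rho\in(0,1)$. Let $\cC_n(\rho)$ be the set of positive definite $n\times n$ correlation matrices $(\rho_{ij})$ with $\rho_{ij}\le\rho$ for all $i\ne j$. Negative entries are allowed. The equicorrelation matrix, which has all off-diagonal entries equal to $\rho$, is denoted by $M_n(\rho)$. We observe $X\sim N(\mu,\Sigma_n)$ with $\mu\in[0,\infty)^n$ and $\Sigma_n\in\cC_n(\rho)$, and test
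\[
\mathrm H_{0i}:\mu_i=0\quad\text{against}\quad \mathrm H_{1i}:\mu_i>0,\qquad i\in\cI .
\]
The set of true nulls is $\cI_0$. The subscript $0$ in $\PP_0$, $\EE_0$ and $\FW_0$ refers to the global null $\mu=0$.

A procedure is a Borel map $R$ from $\RR^n$ to subsets of $\cI$. It may depend on $\Sigma_n$. Its $k$-FWER is $\PP_\mu(|R(X)\cap\cI_0|\ge k)$, and its FWER is the case $k=1$. It \emph{asymptotically controls the FWER} at level $\alpha\in(0,1)$ if $\limsup_n\sup_\mu\FW\le\alpha$. For $1\le k\le n_0\le n$ put
\[
\la(n_0,k)=\inf\big\{\PP_\mu(|R(X)\cap\cI_0|\ge k):\ |\cI_0|=n_0\big\}.
\]
Both $n_0$ and $k$ may depend on $n$. A procedure that asymptotically controls the FWER has limiting $k$-FWER $\alpha$ under all configurations with $n_0$ true nulls precisely when $\la(n_0,k)\to\alpha$.

Our starting point is the following procedure and theorem of Datta and Dey (2026a).

\begin{test}\label{test:DD}
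Reject $\mathrm H_{0i}$ when $X_i>\sqrt{1-\rho}\,\Phi^{-1}(1-1/n)-\sqrt\rho\,\Phi^{-1}(\alpha)$.
\end{test}

\begin{theorem}[Datta and Dey]
If $\Sigma_n=M_n(\rho)$, $n_0/n\to p_0>0$ and $k$ is fixed, then the $k$-FWER of Test Procedure~\ref{test:DD} tends to $\alpha$.
\end{theorem}

We use three standard facts. First, $\omega_n=\EE_0X_{(1)}$ satisfies
\begin{equation}\label{eq:width}
(1+o(1))\sqrt{2(1-\rho)\log n}\le\omega_n\le\sqrt{2\log n}.
\end{equation}
The lower bound follows from Slepian's inequality and is attained by $M_n(\rho)$. Second, Gaussian concentration gives
\begin{equation}\label{eq:conc}
\PP_0(|X_{(1)}-\omega_n|>t)\le2e^{-t^2/2}.
\end{equation}
Hence a common cutoff whose $\FW_0$ stays away from $0$ and $1$ equals $\omega_n+O(1)$. Third, the law of $X$ is continuous in $\mu$ in total variation. Letting the non-null means decrease to zero therefore gives
\begin{equation}\label{eq:tv}
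\la(n_0,k)\le\PP_0(|R(X)\cap S|\ge k)\qquad\text{whenever }|S|=n_0 .
\end{equation}

Our bounds are stated in terms of
\[
\ell(n_0,k)=h_n-h_{n_0}+h_{k-1},\qquad
\lambda_n=\frac{1-\rho}{\sqrt\rho}\cdot\frac{\ell(n_0,k)}{\omega_n}.
\]
Note that $\ell(n_0,k)$ differs from $\log(kn/n_0)$ by at most $1$.

\section{Single-Step Procedures}\label{sec:single}

A single-step procedure rejects $\mathrm H_{0i}$ when $X_i>c_i$, where $c_1,\dots,c_n$ are constants.

\subsection{General correlation}

We begin with a finite-sample relation between the error rates for different values of $k$.

\begin{proposition}\label{prop:finite}
Let $\Sigma_n\in\cC_n(\rho)$, $c\ge\max_ic_i$ and $Y_i=X_i-c_i$. Under the global null, let $f_l$ be the density of $Y_{(l)}$, and let $\pi_l=\PP_0(Y_{(l)}>0)$ be the $l$-FWER. Then, for $1\le k<n$,
\[
\sum_{l=1}^k(\pi_l-\pi_{k+1})\ \ge\ (1-\rho)\sum_{l=1}^k\int_0^\infty e^{-ct+(\rho-1/2)t^2}f_l(-\rho t)\,dt .
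\]
Equality holds if $\Sigma_n=M_n(\rho)$ and all $c_i$ equal $c$.
\end{proposition}

An isoperimetric inequality, Lemma~\ref{lem:iso} in the appendix, bounds the right side from below. This leads to our first main result, in which no constant depends on $n$ or $\Sigma_n$.

\begin{theorem}\label{thm:single}
For each $\eta\in(0,1)$ and $B>0$ there is $c_0=c_0(\rho,\eta,B)$ with the following property. Let $c\ge c_0$, $\Sigma_n\in\cC_n(\rho)$ and $|\Phi^{-1}(\alpha)|\le B$. Consider a single-step procedure with all cutoffs in $[\sqrt c,c]$ and $\FW_0\le\alpha$. For every $n_0\le n$ there is a set $S$ of size $n_0$ such that, if $\cI_0=S$, then
\[
\kFW\le\Phi\left(\Phi^{-1}(\alpha)-(1-\eta)\min\left\{\frac{1-\rho}{\sqrt\rho}\cdot\frac{\ell(n_0,k)}{c},\,B\right\}\right)
\qquad\text{for all }1\le k\le n_0 .
\]
\end{theorem}

For a common cutoff with limiting $\FW_0$ in $(0,1)$, we have $c\sim\omega_n$. The first term in the minimum is then $(1+o(1))\lambda_n$.

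\subsection{Equicorrelation}

The constant $(1-\rho)/\sqrt\rho$ cannot be increased, whether $\ell(n_0,k)$ is small, bounded or of order $\sqrt{\log n}$.

\begin{theorem}\label{thm:equi}
Let $\Sigma_n=M_n(\rho)$, and consider a common cutoff with $\FW_0=\alpha_n\to\alpha\in(0,1)$. If $\lambda_n$ is bounded, then under every configuration with $n_0$ true nulls,
\[
\kFW=\Phi\big(\Phi^{-1}(\alpha_n)-(1+o(1))\lambda_n\big).
\]
\end{theorem}

In particular, if $\log(kn/n_0)/\sqrt{2\log n}\to u\in[0,\infty]$, then Test Procedure~\ref{test:DD} satisfies
\begin{equation}\label{eq:DDlimit}
\kFW\longrightarrow\Phi\Big(\Phi^{-1}(\alpha)-u\sqrt{(1-\rho)/\rho}\Big)
\end{equation}
under equicorrelation. The case $u=\infty$ follows from Theorem~\ref{thm:single}. For $k=1$, the cases $u=0$ and $u=\infty$ also follow from Proposition~2 in the arXiv version of Datta and Dey (2026a).

\subsection{The role of the expected maximum}

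By \eqref{eq:width}, no matrix in $\cC_n(\rho)$ can reduce the coefficient of $u$ in \eqref{eq:DDlimit} below $(1-\rho)/\sqrt\rho$. One might guess that equicorrelation minimizes this coefficient. The next example shows that it need not.

\begin{proposition}\label{prop:code}
Let $0<y<\rho$, $u>0$ and $\alpha\in(0,1)$. Along a sequence $n\to\infty$ there are matrices $\Sigma_n\in\cC_n(\rho)$, common cutoffs, and integers $k$ with $\log k\sim u\sqrt{2\log n}$, such that $\FW_0\to\alpha$ and
\[
\kFW_0\longrightarrow\Phi\left(\Phi^{-1}(\alpha)-u\,\frac{1-y^2}{y^2}\sqrt{2\log\frac1{1-y^2}}\right).
\]
\end{proposition}

For $\rho=0.99$ and $y=0.989$ the coefficient is about $0.06$, against about $0.10$ in \eqref{eq:DDlimit}. Thus $\omega_n$ cannot in general be replaced in our bounds by its value under equicorrelation.

\section{Extension to Step-Down Procedures}\label{sec:down}

A step-down procedure is specified by constants $c(S)$, one for each nonempty $S\subseteq\cI$. Starting from $S=\cI$, it rejects all $i\in S$ with $X_i>c(S)$, removes them from $S$, and repeats until nothing more is rejected. This class contains common cutoffs, the procedure of Holm (1979), and the max-$T$ procedure for known $\Sigma_n$ (Romano and Wolf, 2005). Stepping down does not improve the bound.

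\begin{theorem}\label{thm:down}
Let $\Sigma_n\in\cC_n(\rho)$, and consider a step-down procedure with $\sup_\mu\FW\le\alpha_n\to\alpha\in(0,1)$. For each $B>0$, uniformly in $1\le k\le n_0\le n$,
\[
\la(n_0,k)\le\Phi\big(\Phi^{-1}(\alpha_n)-(1-o(1))\min\{\lambda_n,B\}\big)+O(1/\log n).
\]
\end{theorem}

Together with \eqref{eq:width} and Theorem~\ref{thm:equi}, this gives the range and the rate of exactness.

\begin{corollary}
In the setting of Theorem~\ref{thm:down}, the following hold.
\begin{enumerate}
\item If $\la(n_0,k)\to\alpha$, then $\log(kn/n_0)=o(\sqrt{\log n})$. For Test Procedure~\ref{test:DD} under equicorrelation, this condition is also sufficient.
\item If $\alpha_n=\alpha$, $k$ is fixed and $n_0/n\to p_0\in(0,1]$, then
\[
\liminf_{n\to\infty}\ \omega_n\big(\alpha-\la(n_0,k)\big)\ \ge\ \frac{1-\rho}{\sqrt\rho}\,\psi(\alpha)\Big(\log\frac1{p_0}+h_{k-1}\Big).
\]
Under equicorrelation, the common cutoff with $\FW_0=\alpha$ attains equality.
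\end{enumerate}
\end{corollary}

\section{Extension to Symmetric Monotone Procedures}\label{sec:mono}

A procedure is \emph{symmetric} if permuting the observations permutes the rejections in the same way. It is \emph{monotone} if $x\le x'$ coordinatewise implies $R(x)\subseteq R(x')$. The usual step-up and step-down procedures have both properties. The class also contains procedures that use the smallest observations to learn about common factors. The matrix $\Sigma_n$ need not have any permutation symmetry.

\begin{theorem}\label{thm:mono}
Let $\Sigma_n\in\cC_n(\rho)$ and $\lambda_n\to\lambda\in[0,\infty]$. Every symmetric monotone procedure that asymptotically controls the FWER at level $\alpha\in(0,1)$ satisfies
\[
\limsup_{n\to\infty}\la(n_0,k)\le\Phi\big(\Phi^{-1}(\alpha)-\lambda/2\big).
\]
\end{theorem}

Passing to subsequences, we see that $\la(n_0,k)\to\alpha$ again forces $\log(kn/n_0)=o(\sqrt{\log n})$. The factor $1/2$ is attained by reflecting the smallest observation. Calibrating the upper tail by the lower tail is an idea used for the false discovery rate by Barber and Cand\`es (2015) and Arias-Castro and Chen (2017).

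\begin{test}\label{test:mirror}
Reject $\mathrm H_{0i}$ when
\[
X_i>\max\big\{-X_{1:n}-2\sqrt\rho\,\Phi^{-1}(\alpha),\ (\log n)^{1/4}\big\}.
\]
\end{test}

\begin{theorem}\label{thm:mirror}
Test Procedure~\ref{test:mirror} is symmetric and monotone. If $\Sigma_n=M_n(\rho)$, it asymptotically controls the FWER at level $\alpha$, and $\lambda_n\to\lambda\in[0,\infty]$ implies
\[
\la(n_0,k)\longrightarrow\Phi\big(\Phi^{-1}(\alpha)-\lambda/2\big).
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

Under equicorrelation, Test Procedure~\ref{test:DD} is exact precisely when $\log(kn/n_0)=o(\sqrt{\log n})$. No common-cutoff, step-down or symmetric monotone procedure with asymptotic FWER control has a wider range under any sequence of matrices in $\cC_n(\rho)$.

Some restriction on both the matrix and the procedure is necessary. If all correlations equal $1$, the unadjusted cutoff is exact for all $n_0$ and $k$. If randomization is allowed, so is the rule that rejects everything with probability $\alpha$ and nothing otherwise.

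Several questions remain. Theorem~\ref{thm:mono} gives no rate when $p_0$ and $k$ are fixed, and it does not cover general asymmetric procedures. We have also not found the smallest coefficient of $u$ in \eqref{eq:DDlimit} over $\cC_n(\rho)$. For $n_0=n$, Theorem~\ref{thm:single} and Proposition~\ref{prop:code} determine it up to a factor of order $\sqrt{\log(1/(1-\rho))}$ as $\rho\to1$.

\section*{Appendix}

Unless a mean vector is specified, probabilities are computed under the global null. Ties have probability zero because $\Sigma_n$ is positive definite. The function $\psi$ is concave and smaller than $1$. Since $\psi'=-\Phi^{-1}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:holder}
|\psi(p)-\psi(q)|\le\sqrt{|p-q|}.
\end{equation}

\subsection*{A. Proof of Proposition~\ref{prop:finite}}

For $j\ne i$ put $W_{ij}=(Y_j-\rho_{ij}Y_i)/(1-\rho_{ij})$. The vector $(W_{ij})_{j\ne i}$ is independent of $Y_i$, and
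\begin{equation}\label{eq:W}
Y_j-Y_i=(1-\rho_{ij})(W_{ij}-Y_i).
\end{equation}
Let $W_i^{(k)}$ be its $k$-th largest coordinate. By \eqref{eq:W}, $Y_i$ is among the $k$ largest coordinates of $Y$ exactly when $W_i^{(k)}\le Y_i$. Therefore
\begin{equation}\label{eq:dens}
\sum_{l=1}^kf_l(y)=\sum_{i=1}^n\phi(c_i+y)\,\PP(W_i^{(k)}\le y)\qquad\text{for almost every }y.
\end{equation}
For $c_i=0$ this is the density formula in Lemma~1 of Kozbur (2021).

Let $N=\#\{i:Y_i>0\}$. Suppose that $Y_i=(1-\rho)t$ with $t>0$. If $W_{ij}\le-\rho t$, then \eqref{eq:W} gives
\[
Y_j\le(1-\rho)t-(1-\rho_{ij})t\le0 .
\]
Thus $W_i^{(k)}\le-\rho t$ implies $N\le k$. Under equicorrelation the converse also holds, because then $Y_j=(1-\rho)(W_{ij}+\rho t)$. It follows that
\begin{align*}
\sum_{l=1}^k(\pi_l-\pi_{k+1})=\EE[N;\,N\le k]&=\sum_i\PP(Y_i>0,\ N\le k)\\
&\ge(1-\rho)\int_0^\infty\sum_i\phi\big(c_i+(1-\rho)t\big)\,\PP(W_i^{(k)}\le-\rho t)\,dt .
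\end{align*}
Finally,
\[
\phi\big(c_i+(1-\rho)t\big)=e^{-c_it+(\rho-1/2)t^2}\phi(c_i-\rho t).
\]
The claim follows from $c_i\le c$ and \eqref{eq:dens}. Every step is an equality in the stated case. \qed

\subsection*{B. Proof of Theorem~\ref{thm:single}}

Call $F:\RR^n\to\RR$ a \emph{location statistic} if it is nondecreasing in each coordinate and $F(x+t\one)=F(x)+t$ for all $x$ and $t$. Such an $F$ is $1$-Lipschitz in the supremum norm. Almost everywhere, $\partial_iF\ge0$ and $\sum_i\partial_iF=1$. Each level set meets each line parallel to $\one$ in one point, so $F(X)$ has no atoms.

We need three lemmas. The first gains a factor $1/\sqrt\rho$ over the ordinary Gaussian isoperimetric inequality.

\begin{lemma}\label{lem:iso}
For each $\eps>0$ there are $\delta_0,\Gamma>0$, depending only on $\eps$ and $\rho$, with the following property. Let $\Sigma_n\in\cC_n(\rho)$, $x\in\RR$ and $0<\delta\le\delta_0$. Let $F$ be a location statistic such that
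\[
\EE\big[\partial_iF(X);\ x<F(X)<x+\delta\big]\le\delta^\Gamma\qquad\text{for every }i .
\]
Then
\[
\PP(x<F(X)<x+\delta)\ge\frac{\delta}{\sqrt\rho}\Big(\psi\big(\PP(F(X)>x)\big)-\eps\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:rec}
For each $\eps>0$ there is $c_*=c_*(\rho,\eps)$ with the following property. Let $c\ge c_*$ and $\Sigma_n\in\cC_n(\rho)$, and let all cutoffs lie in $[\sqrt c,c]$. With $\kappa=(1-\rho)/(\sqrt\rho\,c)$,
\[
\pi_{k+1}\le\frac1k\sum_{l=1}^k\Big[\pi_l-\kappa\big(\psi(\pi_l)-\eps\big)\Big],\qquad1\le k<n .
\]
\end{lemma}

\begin{lemma}\label{lem:comp}
Let $\eta\in(0,1)$, $b>0$ and $\eps=\eta\,\phi(b)\Phi(-b)/2$. Suppose that $0<\tau\le\eps$, $|y|\le b$, $0\le p\le\Phi(y)$, $l\ge1$ and $0\le y-y'\le(1-\eta)\tau/l$. Then
\[
p-\tau(\psi(p)-\eps)\le l\,\Phi(y')-(l-1)\Phi(y).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Write $X_i=\langle v_i,G\rangle$, where $G$ is standard normal in $\RR^n$ and the $v_i$ are unit vectors. For $\theta\in(0,\pi/2)$ let $P_\theta g(z)=\EE\, g(z\cos\theta+G'\sin\theta)$, where $G'$ is an independent copy of $G$. Expectations and norms below refer to the law of $G$. For Lipschitz $g:\RR^n\to[0,1]$ and bounded $u$ we have
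\begin{align}
\psi(\EE g)&\le\EE\psi(g)+\EE|\nabla g|,\label{eq:bobkov}\\
\|P_\theta u\|_2&\le\|u\|_p,\qquad p=1+\cos^2\theta,\label{eq:nelson}\\
\EE|P_\theta g-g|&\le\theta\,\EE|\nabla g|.\label{eq:rot}
\end{align}
Inequality \eqref{eq:bobkov} is due to Bobkov (1997), and \eqref{eq:nelson} to Nelson (1973). The standard bound \eqref{eq:rot} follows by integrating along $t\mapsto G\cos t+G'\sin t$, whose velocity is standard normal and independent of its position.

Put $D=\PP(x<F(X)<x+\delta)/\delta$. We may assume $D\le1/\sqrt\rho$, since otherwise there is nothing to prove. As functions of $G$, define
\[
g=\min\{1,(F(X)-x)_+/\delta\},\qquad u_i=\delta^{-1}\partial_iF(X)\,\mathbb I\{x<F(X)<x+\delta\}.
\]
Then $\nabla g=\sum_iu_iv_i$, $0\le u_i\le1/\delta$ and $\sum_i\EE u_i=D$. In particular, $\EE|\nabla g|\le D$.

We have $\nabla P_\theta g=\cos\theta\sum_i(P_\theta u_i)v_i$. The coefficients are nonnegative, and $\langle v_i,v_j\rangle\le\rho$ for $i\ne j$. Hence
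\[
|\nabla P_\theta g|^2\le\rho\Big(\sum_iP_\theta u_i\Big)^2+\sum_i(P_\theta u_i)^2 .
\]
Choose $\Gamma$ so that $\Gamma(2/p-1)=2$. By \eqref{eq:nelson} and the hypothesis $\delta\,\EE u_i\le\delta^\Gamma$,
\[
\|P_\theta u_i\|_2^2\le(\delta^{1-p}\EE u_i)^{2/p}=\delta^{-1}(\EE u_i)(\delta\,\EE u_i)^{2/p-1}\le\delta\,\EE u_i .
\]
Consequently $\EE|\nabla P_\theta g|\le\sqrt\rho\,D+\sqrt{\delta D}$.

Next, $\EE\psi(g)\le\PP(0<g<1)=\delta D$. So \eqref{eq:holder} and \eqref{eq:rot} give $\EE\psi(P_\theta g)\le\delta D+\sqrt{\theta D}$. Also $|\EE g-\PP(F(X)>x)|\le\delta D$. Applying \eqref{eq:bobkov} to $P_\theta g$, which has the same mean as $g$, we obtain
\[
\psi\big(\PP(F(X)>x)\big)\le\sqrt\rho\,D+\sqrt{\theta D}+2\sqrt{\delta D}+\delta D .
\]
Since $D\le1/\sqrt\rho$, we can choose $\theta$ and $\delta_0$, depending only on $\eps$ and $\rho$, so that the last three terms sum to at most $\eps$.
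\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Let $J_l=\int_0^\infty e^{-ct+(\rho-1/2)t^2}f_l(-\rho t)\,dt$. By Proposition~\ref{prop:finite}, it suffices to show that
\begin{equation}\label{eq:J}
J_l\ge\frac{\psi(\pi_l)-\eps}{\sqrt\rho\,c}.
\end{equation}
We may assume $\psi(\pi_l)>\eps$. Put $\eps'=\eps/4$ and $b=\log(1/\eps')$. Below, how large $c$ must be depends only on $\rho$ and $\eps$. On $[0,b/c]$ the exponential in $J_l$ is at least $e^{-ct-b^2/c^2}$.

\emph{Case 1: $\PP(-\rho b/c<Y_{(l)}\le0)>(\eps')^2$.} Then $J_l\ge e^{-b-b^2/c^2}(\eps')^2/\rho$, which gives \eqref{eq:J} for large $c$.

\emph{Case 2: $\PP(-\rho b/c<Y_{(l)}\le0)\le(\eps')^2$.} Put $\delta=\rho/c^2$ and let $1\le j\le bc$. By \eqref{eq:holder},
\[
\psi\big(\PP(Y_{(l)}>-j\delta)\big)\ge\psi(\pi_l)-\eps' .
\]
The statistic $F(X)=Y_{(l)}$ is a location statistic, with $\partial_iF(X)=\mathbb I\{Y_i=Y_{(l)}\}$ almost surely. For large $c$,
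\[
\EE[\partial_iF(X);\,F(X)>-j\delta]\le\PP(Y_i>-1)\le\bar\Phi(\sqrt c-1).
\]
The right side is eventually smaller than any fixed power of $\delta$. So Lemma~\ref{lem:iso} applies with $\eps'$ and $x=-j\delta$, and it gives
\[
\int_{(j-1)/c^2}^{j/c^2}f_l(-\rho t)\,dt\ge\frac{\psi(\pi_l)-2\eps'}{\sqrt\rho\,c^2}.
\]
Summing over $j$,
\[
J_l\ge\frac{\psi(\pi_l)-2\eps'}{\sqrt\rho\,c}\cdot\Big(\frac{e^{-b^2/c^2}}c\sum_{1\le j\le bc}e^{-j/c}\Big).
\]
The last factor tends to $1-\eps'$, so it exceeds $1-2\eps'$ for large $c$. This proves \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
The function $p\mapsto p-\tau\psi(p)$ is convex, vanishes at $0$, and is nonnegative at $\Phi(y)$. Its maximum on $[0,\Phi(y)]$ is therefore attained at $\Phi(y)$. Hence
\begin{align*}
p-\tau(\psi(p)-\eps)&\le\Phi(y)-\tau(\phi(y)-\eps)\\
&\le\Phi(y)-(1-\eta)\tau(\phi(y)+\tau)\le\Phi(y)-l\big(\Phi(y)-\Phi(y')\big).
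\end{align*}
The second inequality uses $\eps+\tau\le\eta\phi(y)$. The third uses that $\phi$ is $1$-Lipschitz.
\end{proof}

We now prove the theorem. Take $\eps$ from Lemma~\ref{lem:comp} with $b=2B$. Let $c$ be so large that Lemma~\ref{lem:rec} applies and $\kappa\le\eps$. Put
\[
y(m,l)=\Phi^{-1}(\alpha)-(1-\eta)\min\{\kappa\,\ell(m,l),B\}\in[-2B,2B].
\]

\emph{Choosing the true nulls.} Let $q(S)=\PP(Y_i>0\text{ for some }i\in S)$. For $|S|=m\ge2$, Lemma~\ref{lem:rec} with $k=1$, applied to the subvector indexed by $S$, gives
\[
\sum_{i\in S}\big(q(S)-q(S\setminus\{i\})\big)=\PP(Y_i>0\text{ for exactly one }i\in S)\ge\kappa\big(\psi(q(S))-\eps\big).
\]
So some $i\in S$ satisfies
\[
q(S\setminus\{i\})\le q(S)-\frac\kappa m\big(\psi(q(S))-\eps\big).
\]
If $q(S)\le\Phi(y(m,1))$, Lemma~\ref{lem:comp} with $\tau=\kappa/m$ and $l=1$ bounds the right side by $\Phi(y(m-1,1))$. We start from $q(\cI)\le\alpha=\Phi(y(n,1))$ and remove one index at a time. This produces a set $S$ of size $n_0$ with $q(S)\le\Phi(y(n_0,1))$.

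\emph{Increasing $k$.} Let $\pi_l$ now refer to the subvector indexed by this $S$, and write $y_l=y(n_0,l)$. Then $\pi_1\le\Phi(y_1)$ and $0\le y_l-y_{l+1}\le(1-\eta)\kappa/l$. Suppose that $k<n_0$ and $\pi_l\le\Phi(y_l)$ for all $l\le k$. Lemmas~\ref{lem:rec} and~\ref{lem:comp}, with $\tau=\kappa$, give
\[
\pi_{k+1}\le\frac1k\sum_{l=1}^k\big[l\,\Phi(y_{l+1})-(l-1)\Phi(y_l)\big]=\Phi(y_{k+1}).
\]
By induction, $\pi_k\le\Phi(y_k)$ for all $k\le n_0$. When $\cI_0=S$, the $k$-FWER equals $\pi_k$. \qed

\subsection*{C. Proof of Theorem~\ref{thm:equi}}

By exchangeability, the $k$-FWER depends on the configuration only through $n_0$. So Theorem~\ref{thm:single} gives the upper bound.

For the lower bound, put $\sigma=\sqrt{1-\rho}$ and write $X_i=\sqrt\rho\,Z_0+\sigma Z_i$ with independent standard normal $Z_i$. Let $c$ be the cutoff, $N_m=\#\{i\le m:X_i>c\}$ and $\pi(m,l)=\PP(N_m\ge l)$. Since $\lambda_n$ is bounded, $n_0=n^{1-o(1)}$ and $k=n^{o(1)}$. The estimates below are uniform in $n_0\le m\le n$ and $1\le l\le k$.

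The variable $\xi=(c-\sqrt\rho\,Z_0)/\sigma$ has density $(\sigma/\sqrt\rho)\,\phi((\sigma x-c)/\sqrt\rho)$. Given $\xi=x$, the count $N_m$ is binomial with parameters $m$ and $\bar\Phi(x)$. Let $Z_{(l)}$ be the $l$-th largest of $Z_1,\dots,Z_m$. Its density is $d_l=l\binom ml\bar\Phi^{l-1}\Phi^{m-l}\phi$. For $x>0$,
\[
l\,\PP(N_m=l\mid\xi=x)=d_l(x)\frac{\bar\Phi(x)}{\phi(x)}\le\frac{d_l(x)}x .
\]
Fix $\eta\in(0,1)$ and put $x_0=(1-\eta)\sqrt{2\log n}$. For $x\le x_0$ and large $n$, the binomial mean is at least $n^\eta$. Chernoff's bound then makes the left side at most $1/n$. Therefore
\[
l\,\PP(N_m=l)\le\frac1n+\frac{\sigma}{\sqrt\rho\,x_0}\,\EE\,\phi\Big(\frac{\sigma Z_{(l)}-c}{\sqrt\rho}\Big)\le\frac1n+\frac{\sigma}{\sqrt\rho\,x_0}\,\psi(\pi(m,l)).
\]
The last step is Jensen's inequality, since $\pi(m,l)=\EE\,\Phi((\sigma Z_{(l)}-c)/\sqrt\rho)$.

Follow the path $(n,1),(n-1,1),\dots,(n_0,1),(n_0,2),\dots,(n_0,k)$. Along it,
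\[
\pi(m,1)-\pi(m-1,1)=\frac{\PP(N_m=1)}m,\qquad\pi(n_0,l)-\pi(n_0,l+1)=\PP(N_{n_0}=l).
\]
So a step that increases $\ell$ by $\Delta$ decreases $\pi$ by at most $\Delta\big(1/n+\sigma\psi(\pi)/(\sqrt\rho\,x_0)\big)$. While $\pi$ lies in a fixed compact subset of $(0,1)$, such a step decreases $\Phi^{-1}(\pi)$ by at most
\[
(1+o(1))\frac{\sigma\Delta}{\sqrt\rho\,x_0}=\frac{1+o(1)}{1-\eta}\cdot\frac{(1-\rho)\Delta}{\sqrt\rho\,\omega_n}.
\]
Here we used $\omega_n\sim\sigma\sqrt{2\log n}$. These bounds sum to $(1+o(1))\lambda_n/(1-\eta)$, which is bounded. By induction along the path, $\pi$ therefore stays in a suitably chosen compact set, and
\[
\Phi^{-1}(\pi(n_0,k))\ge\Phi^{-1}(\alpha_n)-\frac{1+o(1)}{1-\eta}\,\lambda_n .
\]
Since $\eta$ is arbitrary, the theorem follows. \qed

\subsection*{D. Proof of Proposition~\ref{prop:code}}

We use the classical random spherical code with expurgation. Let $d\to\infty$ and $N=\lceil(1-y^2)^{-d/2}\rceil$. Take independent uniform unit vectors $v_1,\dots,v_N$ in $\RR^d$ and an independent standard normal vector $G$. Let $Q(x)$ be the probability that the first coordinate of $v_1$ exceeds $x$. This coordinate has density proportional to $(1-x^2)^{(d-3)/2}$. Hence
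\[
\log Q(x)=\frac d2\log(1-x^2)+O(\log d),
\]
locally uniformly on $(0,1)$. For fixed $t\in\RR$ it follows that
\[
\log\big(NQ(y-t/\sqrt d)\big)=\frac{ty}{1-y^2}\sqrt d+O(\log d).
\]

The number of $i$ with $\langle v_i,G/|G|\rangle>x$ is binomial with mean $NQ(x)$. Let $k=\lceil e^{\gamma\sqrt d}\rceil$ with $\gamma\ge0$ fixed. By the inequalities of Markov and Chebyshev, the $k$-th largest of these inner products is
\[
y-\frac{\gamma(1-y^2)}{y\sqrt d}+o_P(d^{-1/2}).
\]
Write $|G|=\sqrt d+Z_d/\sqrt2$, so that $Z_d$ converges in law to $N(0,1)$. For $X_i=\langle v_i,G\rangle$ we obtain
\begin{equation}\label{eq:code}
X_{(k)}=y\sqrt d+\frac{yZ_d}{\sqrt2}-\frac{\gamma(1-y^2)}y+o_P(1).
\end{equation}

Delete every $v_i$ that has inner product above $\rho$ with some other $v_j$. The expected fraction deleted is at most $NQ(\rho)$, which is exponentially small because $y<\rho$. The expected number of deleted $i$ with $\langle v_i,G/|G|\rangle>y-\delta$ is at most $N^2Q(y-\delta)Q(\rho)$. This tends to zero for a small fixed $\delta>0$. So \eqref{eq:code} remains true after the deletion.

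By Fubini's theorem and Markov's inequality, we can now fix the vectors so that $n\ge N/2$ of them survive and \eqref{eq:code} holds for both $\gamma=0$ and $\gamma=u\sqrt{-\log(1-y^2)}$. For the second value, $\log k\sim u\sqrt{2\log n}$.

To make the correlation matrix positive definite, replace $X_i$ by $\sqrt{1-1/n}\,X_i+Z_i'/\sqrt n$, with new independent standard normal $Z_i'$. The resulting matrix lies in $\cC_n(\rho)$, and \eqref{eq:code} is unaffected. The cutoff $y\sqrt d-y\,\Phi^{-1}(\alpha)/\sqrt2$ then gives both stated limits. \qed

\subsection*{E. Proof of Theorem~\ref{thm:down}}

Take $\cI_0=S$ and let the other means tend to infinity. With probability tending to one, all false nulls are rejected in the first round. In that case $\max_{i\in S}X_i>c(S)$ forces a false rejection in the first or second round. Hence
\begin{equation}\label{eq:local}
\PP_0\Big(\max_{i\in S}X_i>c(S)\Big)\le\alpha_n\qquad\text{for every nonempty }S .
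\end{equation}

Define $c$ by $\PP_0(X_{(1)}>c)=\alpha_n+1/\log n$. Then $c=\omega_n+O(1)$ by \eqref{eq:conc}. Put $w_i=\PP_0(X_i=X_{(1)})$. If $\sum_{i\notin S}w_i<1/\log n$, then $\PP_0(\max_{i\in S}X_i>c)>\alpha_n$. By \eqref{eq:local}, such a set has $c(S)>c$.

Let $E=\{i:X_i>c\}$. Since the $w_i$ sum to $1$, we have $\EE_0\sum_{i\in E}w_i=\bar\Phi(c)$. Markov's inequality and \eqref{eq:width} give
\[
\PP_0\Big(\sum_{i\in E}w_i\ge\frac1{\log n}\Big)\le\bar\Phi(c)\log n=o(1/\log n).
\]
Outside this event, $c(S)>c$ for every $S\supseteq\cI\setminus E$. Induction over the rounds then shows that $R(X)\subseteq E$.

Apply Theorem~\ref{thm:single} to the common cutoff $c$ at level $\alpha_n+1/\log n$, and use the resulting set in \eqref{eq:tv}. Replacing this level by $\alpha_n$ changes the bound by $O(1/\log n)$. \qed

\subsection*{F. Proof of Theorem~\ref{thm:mono}}

Two further lemmas are needed. A set $A\subseteq\RR^m$ is \emph{increasing} if $x\in A$ and $x\le x'$ imply $x'\in A$.

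\begin{lemma}\label{lem:spacing}
Let $\Sigma_n\in\cC_n(\rho)$, $1\le j<l\le n$, $b\in\RR$, $s>0$ and $t=s/(1-\rho)$. Then
\[
\PP_0\big(X_{(1)}\le b,\ X_{(l)}\ge X_{(j)}-s\big)\le\frac jl\,e^{bt+t^2/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:shift}
Along a sequence of dimensions $m\to\infty$, let $X\sim N(0,\Sigma_m)$ with $\Sigma_m\in\cC_m(\rho)$. Let $A_m\subseteq\RR^m$ be increasing, permutation invariant Borel sets with $\limsup\PP(X\in A_m)\le\alpha\in(0,1)$. Then, for each $s>0$,
\[
\limsup\PP(X-s\one\in A_m)\le\Phi\big(\Phi^{-1}(\alpha)-s/\sqrt\rho\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:spacing}]
Use the notation of Appendix A with all $c_i=0$. If $X_i\ge X_{(j)}-s$, then fewer than $j$ indices $r$ have $X_r>X_i+s$. By \eqref{eq:W}, $W_{ir}>X_i+t$ implies $X_r>X_i+s$. Hence $W_i^{(j)}\le X_i+t$. For $x\le b$ we have $\phi(x)\le e^{bt+t^2/2}\phi(x+t)$. So, by \eqref{eq:dens},
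\[
\EE\,\#\{i:X_{(j)}-s\le X_i\le b\}\le\sum_i\int_{-\infty}^b\phi(x)\,\PP(W_i^{(j)}\le x+t)\,dx\le j\,e^{bt+t^2/2}.
\]
On the event in the lemma this count is at least $l$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
\emph{Step 1: the observations fill every interval.} Fix a nonempty open interval $J$ and an integer $r$. We claim that, with probability tending to one, at least $r$ coordinates of $X$ lie in $J$.

By Ramsey's theorem, there are index sets of size tending to infinity on which all pairwise correlations lie in an interval of length tending to zero. Any subsequence has a further subsequence along which these correlations converge uniformly to some $\rho'\le\rho$. We have $\rho'\ge0$, because the variance of the average of the selected coordinates is nonnegative.

For fixed $q$, the first $q$ selected coordinates converge in law to $(\sqrt{\rho'}Z_0+\sqrt{1-\rho'}Z_j)_{j\le q}$, with independent standard normal $Z_j$. Since $\rho'<1$, the probability that at least $r$ of these limits lie in $J$ tends to one as $q\to\infty$. The event in question is open, so the portmanteau theorem proves the claim.

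\emph{Step 2: no coordinate is influential.} We may assume that $A_m$ is neither empty nor all of $\RR^m$. Then $F_0(x)=\sup\{t:x-t\one\in A_m\}$ is a finite, permutation invariant location statistic. Fix $\delta>0$ and put $F(x)=\EE F_0(x-\delta U)$, where $U$ is uniform on $[0,1]^m$. This is a location statistic with $F_0-\delta\le F\le F_0$. We show that
\begin{equation}\label{eq:infl}
\max_i\EE\,\partial_iF(X)\longrightarrow0 .
\end{equation}

The quantity $\delta\,\partial_iF(x)$ is the expected change in $F_0$ when coordinate $i$ moves from $x_i-\delta$ to $x_i$, with the other coordinates held at $x_j-\delta U_j$. This move changes each order statistic by at most the longest gap that the other coordinates leave in $[x_i-\delta,x_i]$. Since $F_0$ is permutation invariant and $1$-Lipschitz in the supremum norm, the same gap bounds the change in $F_0$.

Suppose that $r$ indices $j\ne i$ satisfy $|x_j-x_i|\le\zeta\delta$. Then the gap is at most $\delta(2\zeta+\Delta_r)$, where $\Delta_r$ is the longest gap that the corresponding $U_j$ leave in $[0,1]$. So $\partial_iF(x)\le2\zeta+\EE\Delta_r$.

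Cover $[-b,b]$ by finitely many open intervals of length $\zeta\delta$. By Step 1, with probability tending to one, each of them contains at least $r+1$ coordinates of $X$. Since $\partial_iF\le1$,
\[
\max_i\EE\,\partial_iF(X)\le2\zeta+\EE\Delta_r+2\bar\Phi(b)+o(1).
\]
Letting $\zeta\to0$ and $r,b\to\infty$ proves \eqref{eq:infl}.

\emph{Step 3: iteration.} Fix $\eta\in(0,1)$ and put $z=\Phi^{-1}(\alpha)+\eta$. Take $\eps$ from Lemma~\ref{lem:comp} with $b=|z|+s/\sqrt\rho$, and the corresponding $\delta_0$ from Lemma~\ref{lem:iso}. Let $\delta=s/(q+1)$, where the integer $q$ is so large that $\delta\le\min\{\delta_0,\sqrt\rho\,\eps\}$.

Put $\beta_j=\PP(F(X)>j\delta)$. For large $m$ we have $\beta_0\le\PP(X\in A_m)\le\Phi(z)$. By \eqref{eq:infl}, Lemma~\ref{lem:iso} also applies for large $m$, and gives
\[
\beta_{j+1}\le\beta_j-\frac\delta{\sqrt\rho}\big(\psi(\beta_j)-\eps\big).
\]
Applying Lemma~\ref{lem:comp} with $l=1$ a total of $q$ times, we find
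\[
\beta_q\le\Phi\big(z-(1-\eta)q\delta/\sqrt\rho\big).
\]
If $X-s\one\in A_m$, then $F(X)\ge s-\delta=q\delta$, an event of probability $\beta_q$. Let $m\to\infty$, then $q\to\infty$, and finally $\eta\to0$.
\end{proof}

We now prove the theorem. The case $\lambda=0$ is immediate, so let $\lambda>0$. Fix $0<s<s_1<s_2<\sqrt\rho\,\lambda/2$ and put
\[
L=\big\lceil e^{s_1\omega_n/(1-\rho)}\big\rceil,\qquad K=\big\lceil e^{s_2\omega_n/(1-\rho)}\big\rceil,\qquad m=\lfloor n/K\rfloor .
\]
Then $K=n^{o(1)}$, $L/K\to0$ and $K^2n_0/(kn)\to0$. Average \eqref{eq:tv} over all sets $S$ of size $n_0$, and use Markov's inequality on the event $|R(X)|<K^2$. This gives
\begin{equation}\label{eq:reduce}
\la(n_0,k)\le\PP_0(|R(X)|\ge K^2)+\frac{K^2n_0}{kn}.
\end{equation}
We bound the first term by comparing $X$ with a random subsample of size $m$. We show that, outside an event of vanishing probability, $K^2$ rejections force a false rejection when the subsample is lowered by $s$ and all other observations are very large.

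\emph{Step 1: the subsample.} Let $T$ be a uniformly random subset of $\cI$ of size $m$, independent of $X$. Write $X_T$ for the corresponding subvector and $X_{j:T}$ for its $j$-th smallest coordinate. We claim that, with probability tending to one,
\begin{equation}\label{eq:dom}
X_{m:T}\ge X_{(K^2)}+s\qquad\text{and}\qquad X_{j:T}\ge X_{j+1:n}+s\quad(1\le j<m).
\end{equation}

Apply Lemma~\ref{lem:spacing} to $X$ and to $-X$, with $b=\omega_n+\sqrt{\omega_n}$. By \eqref{eq:conc}, $\max_i|X_i|\le b$ with probability tending to one. For $l\ge jL$, the bound in the lemma is at most
\[
\exp\Big(-\frac{(s_1-s)\,\omega_n}{1-\rho}+O(\sqrt{\omega_n})\Big)=o(1/\log n).
\]
Put $j_0=\lfloor K^2/L\rfloor$. A union bound over $O(\log n)$ events shows that, with probability tending to one,
\begin{equation}\label{eq:gaps}
X_{(j_0)}>X_{(K^2)}+s,\qquad X_{j'L:n}>X_{j':n}+s\quad\text{for all powers of two }j'\le n/L .
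\end{equation}

The set $T$ misses all of the $j_0$ largest observations with probability at most $e^{-j_0m/n}$. This tends to zero because $j_0m/n\sim K/L$. With \eqref{eq:gaps}, this gives the first part of \eqref{eq:dom}.

The probability that, for some $j\le m$, the set $T$ contains at least $j$ of the $2jL$ smallest observations is at most
\[
\sum_{j\ge1}\binom{2jL}j\Big(\frac mn\Big)^j\le\sum_{j\ge1}\Big(\frac{2eL}K\Big)^j\longrightarrow0 .
\]
Here $2jL\le2mL\le n$ for large $n$. Outside this event, choose a power of two $j'$ with $j<j'\le2j$. Then \eqref{eq:gaps} gives
\[
X_{j:T}\ge X_{j'L:n}>X_{j':n}+s\ge X_{j+1:n}+s .
\]
This proves \eqref{eq:dom}.

\emph{Step 2: the test induced on $m$ true nulls.} Define
\[
A=\big\{x\in\RR^m:\ R(x,M,\dots,M)\cap\{1,\dots,m\}\ne\emptyset\text{ for some integer }M\big\}.
\]
This set is Borel, increasing and permutation invariant. For a fixed set $T$ of size $m$, take $\cI_0=T$ and let the other means tend to infinity. If $X_T\in A$, symmetry and monotonicity imply that a true null is eventually rejected. Hence $\PP_0(X_T\in A)\le\sup_\mu\FW$. Lemma~\ref{lem:shift}, applied for each $n$ to the set $T$ that attains the maximum below, yields
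\begin{equation}\label{eq:shifted}
\limsup_{n\to\infty}\ \max_{|T|=m}\PP_0(X_T-s\one\in A)\le\Phi\big(\Phi^{-1}(\alpha)-s/\sqrt\rho\big).
\end{equation}

\emph{Step 3: rearrangement.} Suppose that \eqref{eq:dom} holds and $|R(X)|\ge K^2$. Then some $i\in R(X)$ has $X_i\le X_{(K^2)}$. Form a permutation $X'$ of $X$ as follows. Put $X_i$ in the position of $X_{m:T}$. For $j<m$, put the $j$-th smallest of the other $n-1$ observations in the position of $X_{j:T}$; this value is at most $X_{j+1:n}$. Put the remaining observations outside $T$.

By symmetry, $R(X')$ meets $T$. By \eqref{eq:dom}, $X'_T\le X_T-s\one$. Monotonicity now gives $X_T-s\one\in A$. Therefore
\[
\PP_0(|R(X)|\ge K^2)\le\max_{|T|=m}\PP_0(X_T-s\one\in A)+o(1).
\]
Combine this with \eqref{eq:reduce} and \eqref{eq:shifted}, and let $s\uparrow\sqrt\rho\,\lambda/2$. \qed

\subsection*{G. Proof of Theorem~\ref{thm:mirror}}

The cutoff is permutation invariant and nonincreasing in each observation, so the procedure is symmetric and monotone. Write $X_i=\mu_i+\sqrt\rho\,Z_0+\sigma Z_i$, with $\sigma=\sqrt{1-\rho}$ and independent standard normal $Z_i$.

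\emph{Control.} If $|\cI_0|\le\log n$, the FWER is at most $(\log n)\,\bar\Phi((\log n)^{1/4})$, which tends to zero. If $|\cI_0|>\log n$, a false rejection implies
\[
2\sqrt\rho\,Z_0+\sigma\Big(\max_{i\in\cI_0}Z_i+\min_{i\in\cI_0}Z_i\Big)>-2\sqrt\rho\,\Phi^{-1}(\alpha).
\]
The sum of the maximum and the minimum tends to zero in probability, uniformly over $|\cI_0|>\log n$. Hence $\limsup_n\sup_\mu\FW\le\alpha$.

\emph{The limit.} Theorem~\ref{thm:mono} gives the upper bound and settles the case $\lambda=\infty$. Let $\lambda<\infty$, so that $n_0/k=n^{1-o(1)}$. Put $a_x=\Phi^{-1}(1-1/x)$.

For fixed $t$, the number of $i\in\cI_0$ with $Z_i>a_{n_0/k}+t$ is binomial. Its mean divided by $k$ tends to $0$ if $t>0$ and to $\infty$ if $t<0$. So the $k$-th largest of these $Z_i$ is $a_{n_0/k}+o_P(1)$. In particular, the $k$-th largest null observation exceeds $(\log n)^{1/4}$ with probability tending to one.

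Similarly, $\min_{i\in\cI}Z_i=-a_n+o_P(1)$. Since $\mu\ge0$, this gives $X_{1:n}\ge\sqrt\rho\,Z_0-\sigma a_n+o_P(1)$. The derivative of $a_x$ with respect to $\log x$ is asymptotic to $1/a_x$, so
\[
\sigma(a_n-a_{n_0/k})=(1+o(1))\frac{\sigma\log(kn/n_0)}{\sqrt{2\log n}}\longrightarrow\sqrt\rho\,\lambda .
\]
Thus, uniformly over configurations with $n_0$ true nulls, the $k$-FWER is at least
\[
\PP\big(2\sqrt\rho\,Z_0-\sqrt\rho\,\lambda>-2\sqrt\rho\,\Phi^{-1}(\alpha)\big)-o(1)=\Phi\big(\Phi^{-1}(\alpha)-\lambda/2\big)-o(1).
\]
This completes the proof. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. \emph{Electronic Journal of Statistics} 11, 1983--2001.

Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Annals of Statistics} 43, 2055--2085.

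Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Annals of Probability} 25, 206--214.

Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probability Theory and Related Fields} 162, 47--70.

Das, N. and Bhandari, S. K. (2021). Bound on FWER for correlated normal. \emph{Statistics \& Probability Letters} 168, 108943.

Datta, S. and Dey, M. (2026a). An asymptotically exact multiple testing procedure under dependence. \emph{Statistics \& Probability Letters} 230, 110609. arXiv:2508.09671.

Datta, S. and Dey, M. (2026b). Some asymptotic results on multiple testing under weak dependence. arXiv:2602.21359.

Dey, M. (2024). On limiting behaviors of stepwise multiple testing procedures. \emph{Statistical Papers} 65, 5691--5717.

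Dey, M. and Bhandari, S. K. (2023). FWER goes to zero for correlated normal. \emph{Statistics \& Probability Letters} 193, 109700.

Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Annals of Probability} 43, 3468--3493.

Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scandinavian Journal of Statistics} 6, 65--70.

Kozbur, D. (2021). Dimension-free anticoncentration bounds for Gaussian order statistics with discussion of applications to multiple testing. arXiv:2107.10766.

Lopes, M. E. and Yao, J. (2022). A sharp lower-tail bound for Gaussian maxima with application to bootstrap methods in high dimensions. \emph{Electronic Journal of Statistics} 16, 58--83.

\emph{Near-optimal clusters in dependent Gaussian vectors}. Preprint, arXiv:2612.44832.

Nelson, E. (1973). The free Markoff field. \emph{Journal of Functional Analysis} 12, 211--227.

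Romano, J. P. and Wolf, M. (2005). Exact and approximate stepdown methods for multiple hypothesis testing. \emph{Journal of the American Statistical Association} 100, 94--108.

Talagrand, M. (1994). On Russo's approximate zero-one law. \emph{Annals of Probability} 22, 1576--1587.

Taylor, J. E., Loftus, J. R. and Tibshirani, R. J. (2016). Inference in adaptive regression via the Kac--Rice formula. \emph{Annals of Statistics} 44, 743--770.

\endgroup
\end{document}
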